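\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dm}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\apl}{\preceq_{\mathrm{apl}}}
\newcommand{\ordG}[1]{\preceq_{\mathcal{G}_{#1}}}
\newcommand{\lo}{\preceq_{\mathrm{lo}}}
\newcommand{\uo}{\preceq_{\mathrm{uo}}}
\newcommand{\co}{\preceq_{\mathrm{c}}}
\newcommand{\eps}{\varepsilon}
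\DeclareMathOperator{\Imag}{Im}

\begin{document}
\title{Ordering of extreme portfolio losses\\ across tail indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic portfolio loss order is studied for non-degenerate
multivariate regularly varying vectors of non-negative losses with equivalent
marginal tails. Mainik and R\"uschendorf characterized it by an ordering of
canonical spectral measures that depends on the tail index. It is shown that,
up to the known reversal at index $1$, ordering at an index $\beta\ne1$
implies ordering at every index $\alpha$ with $\beta\le\alpha\le2$. In
dimension $d\ge3$ there are no other implications, apart from the trivial
case $\alpha=1$, even if ordering is known on a compact set of indices. In
dimension two, ordering at an index $\beta\notin\{1,\alpha\}$ carries over to
an index $\alpha\ge3$ exactly when $1/\alpha+1/\beta\ge1$. For $2<\alpha<3$
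the threshold lies strictly below the conjugate exponent and is characterized
by an integral criterion. The tail indices at which the orthant and
concordance orders suffice for comparing extreme portfolio losses are also
determined.
\end{abstract}

\section{Introduction}\label{sec:1}
This paper examines how far a comparison of two dependence structures by
their extreme portfolio losses depends on the tail index of the margins.

The asymptotic portfolio loss order $\apl$ is due to \citet{MR}. Their main
result, Theorem~3.6, concerns multivariate regularly varying vectors with a
common tail index $\alpha$ and balanced, equivalent marginal tails. It states
that $\apl$ is equivalent to an integral order $\ordG{\alpha}$ of the
canonical spectral measures. These measures describe dependence alone, but
the order changes with $\alpha$. A comparison obtained in this way is
therefore tied to one value of the tail index, which in applications is only
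estimated. For non-negative losses we show that the same hypothesis gives a
comparison on a whole range of tail indices when the initial index is below
$2$, and we determine the largest such range.

Earlier criteria that cover many tail indices start from a strong dependence
order. The supermodular order was used by \citet{ENW} for Archimedean models
and by \citet[Proposition~4.4]{MR} for extreme value copulas. Convex ordering
of spectral measures is studied by \citet{MaoHu}, and \citet{Chen} use a
convex order argument to obtain strict comparisons in Archimedean models with
unequal margins. \citet{CS} characterize the weaker orthant and concordance
orders of max-stable laws by their exponent measures. The influence of the
tail index on a single dependence structure is discussed by \citet{BFG},
\citet{ME}, and \citet{Gui}. To our knowledge, the implications between the
orders $\ordG{\alpha}$ themselves have not been determined before.

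In Section~\ref{sec:2} we arrange these orders in a family $\preceq_\alpha$,
$\alpha\ge0$, which absorbs the reversal of diversification effects at
$\alpha=1$. Section~\ref{sec:3} contains the main result,
Theorem~\ref{thm:main}. For $d\ge3$, ordering at all indices in a compact set
$S$ implies ordering at $\alpha$ if and only if
\[
\alpha\in S\qquad\text{or}\qquad \min S\le\alpha\le2 .
\]
Thus the orders form a strict chain on $[0,2]$, and there is a second
critical index at $2$. Section~\ref{sec:4} treats dimension two, where
further implications hold. For $\alpha>2$ and $\beta\neq\alpha$, the order
$\preceq_\beta$ implies $\preceq_\alpha$ exactly when $\beta$ does not exceed
a threshold. This threshold equals $\alpha/(\alpha-1)$ for $\alpha\ge3$. For
$2<\alpha<3$ it is strictly smaller; there we obtain an exact criterion, but
no closed formula. In Section~\ref{sec:5} we find the tail indices at which
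the supermodular assumption can be weakened to an orthant or concordance
order. In particular, for $d\ge3$ the pointwise order of extreme value
copulas suffices exactly when $\alpha\le2$. The examples in
Section~\ref{sec:6} show the phase change at $2$ in a factor model and
explain the restriction to non-negative losses. If gains are admitted, as
they are in the theorem of Mainik and R\"uschendorf, none of our implications
between distinct positive indices remains valid.

\section{A scale of asymptotic portfolio loss orders}\label{sec:2}
We begin with notation. Throughout, $d\ge2$, the unit vectors are
$e_1,\dots,e_d$, and
$\Sigma^d:=\{\xi\in\R_+^d:\sum_i\xi_i=1\}$ is the set of portfolios. Products
and powers of vectors are taken componentwise, and $\sigma f$ is the integral
of $f$ with respect to $\sigma$. For random vectors $X$ and $Y$, the relation
$X\apl Y$ means
\[
\forall\xi\in\Sigma^d\qquad
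\limsup_{t\to\infty}\frac{\Prob\{\xi^\top X>t\}}{\Prob\{\xi^\top Y>t\}}\le1 .
\]
The original definition has $\ge t$ in the denominator, which makes no
difference for regularly varying tails.

Except in Example~\ref{ex:gains}, loss vectors take values in $\R_+^d$ and
are multivariate regularly varying with some tail index $\alpha>0$
\citep[cf.][]{Resnick}. They are assumed non-degenerate, that is, the limits
of $\Prob\{X_i>t\}/\Prob\{\|X\|_1>t\}$ are positive. The canonical spectral
measure $\Psi$ of such a vector belongs to the set $\Mcal_d$ of measures on
$\Sigma^d$ with $\int s_i\dm\Psi(s)=1$ for all $i$. Put
\[
g_{\xi,\alpha}(s):=\Bigl(\sum_i\xi_is_i^{1/\alpha}\Bigr)^\alpha .
\]
In this setting Proposition~3.2 of \citet{MR} reads
\begin{equation}\label{eq:tail}
\Prob\{\xi^\top X>t\}\sim
\int g_{\xi,\alpha}\bigl(s_1\Prob\{X_1>t\},\dots,s_d\Prob\{X_d>t\}\bigr)
\dm\Psi(s),\quad t\to\infty .
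\end{equation}
One writes $\Psi\ordG{\alpha}\Phi$ if
$\Psi g_{\xi,\alpha}\le\Phi g_{\xi,\alpha}$ for all $\xi\in\Sigma^d$, or
equivalently for all $\xi\in\R_+^d$.

The stable tail dependence function and the extreme value copula of
$\Psi\in\Mcal_d$ are
\[
\ell_\Psi(x):=\int\max_ix_is_i\dm\Psi(s),\qquad
C_\Psi(u):=\exp\bigl(-\ell_\Psi(-\log u)\bigr).
\]
We call $(X,Y)$ an \emph{$\alpha$-model} for $(\Psi,\Phi)$ if $X$ and $Y$
have tail index $\alpha$, their canonical spectral measures are $\Psi$ and
$\Phi$, and $\Prob\{X_i>t\}\sim\Prob\{Y_i>t\}$ for every $i$. Such a model
exists for each $\alpha>0$: endow $C_\Psi$ and $C_\Phi$ with
$\alpha$-Fr\'echet margins.

For $x\in\R_+^d$ and $\alpha\in(0,\infty)\setminus\{1\}$ let
\[
k_\alpha(x):=\frac{\bigl(\sum_ix_i^{1/\alpha}\bigr)^\alpha-\sum_ix_i}{\alpha-1},
\]
and extend this continuously in $\alpha$ by
\[
k_0(x):=\sum_ix_i-\max_ix_i,\qquad
k_1(x):=\sum_{i:\,x_i>0}x_i\log\frac{\|x\|_1}{x_i}.
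\]
These functions are non-negative, continuous, and homogeneous of degree one,
and they vanish on the coordinate axes. For two variables and $\alpha>0$,
direct integration gives
\begin{equation}\label{eq:double}
k_\alpha(x_1,x_2)=\alpha\int_0^{u_1}\!\!\int_0^{u_2}(a+b)^{\alpha-2}\dm b\dm a,
\qquad u_i=x_i^{1/\alpha}.
\end{equation}

\begin{definition}
For $\alpha\ge0$ and a finite signed measure $\sigma$ with compact support in
$\R_+^d$ let
\[
K_\alpha\sigma(x):=\int k_\alpha(xy)\dm\sigma(y),\qquad x\in\R_+^d .
\]
For $\Psi,\Phi\in\Mcal_d$ we write $\Psi\preceq_\alpha\Phi$ if
$K_\alpha\Psi\le K_\alpha\Phi$ on $\R_+^d$.
\end{definition}

The relation $\Psi\preceq_0\Phi$ means $\ell_\Psi\ge\ell_\Phi$, that is,
$C_\Psi\le C_\Phi$. At $\alpha=1$ the order $\ordG{1}$ does not distinguish
between elements of $\Mcal_d$, and $\preceq_1$ fills this gap in the scale.
For all other indices, the next statement is the criterion of
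\citet[Theorem~3.6 and Corollary~3.12]{MR} in the present notation.

\begin{proposition}\label{prop:MR}
Let $(X,Y)$ be an $\alpha$-model for $(\Psi,\Phi)$. Then
$\Psi\preceq_\alpha\Phi$ is equivalent to $X\apl Y$ if $\alpha>1$, and to
$Y\apl X$ if $0<\alpha<1$. For the implication from $\preceq_\alpha$ to
$\apl$, equivalence of the marginal tails can be weakened to $X_i\apl Y_i$
for all $i$ if $\alpha>1$, and to $Y_i\apl X_i$ for all $i$ if $\alpha<1$.
\end{proposition}

\begin{proof}
Since
$(\alpha-1)K_\alpha\Psi(\xi^\alpha)=\Psi g_{\xi,\alpha}-\sum_i\xi_i^\alpha$,
the order $\preceq_\alpha$ is $\ordG{\alpha}$ for $\alpha>1$ and its reverse
for $\alpha<1$. The right side of \eqref{eq:tail} is increasing and
homogeneous in the vector of marginal tail probabilities, and this vector can
be absorbed into $\xi$. This gives the implications leading to $\apl$. In an
$\alpha$-model, both vectors of marginal tails, divided by
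$\Prob\{\|X\|_1>t\}$, tend to the same $v\in(0,\infty)^d$. The ratio of the
portfolio tails then tends to $\Psi g_{\zeta,\alpha}/\Phi g_{\zeta,\alpha}$
with $\zeta=\xi v^{1/\alpha}$. As $\zeta$ runs through all directions in
$\R_+^d$, the converse follows.
\end{proof}

The following lemma allows us to ignore the marginal constraints when
constructing counter-examples.

\begin{lemma}\label{lem:real}
For every finitely supported signed measure $\sigma$ on $\R_+^d$ there are
$\eps>0$ and finitely supported $\Psi,\Phi\in\Mcal_d$ with
$\Phi f-\Psi f=\eps\,\sigma f$ for all $f$ that are homogeneous of degree one
and vanish on the axes. In particular, for every $\alpha\ge0$,
$\Psi\preceq_\alpha\Phi$ holds if and only if $K_\alpha\sigma\ge0$.
\end{lemma}

\begin{proof}
Let $\sigma_\pm$ be the positive and negative parts of $\sigma$, and let
$\tilde\sigma_\pm$ be the images of $\|y\|_1\dm\sigma_\pm(y)$ under
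$y\mapsto y/\|y\|_1$. For small $\eps>0$ the measure
\[
\Phi:=\eps\tilde\sigma_++\sum_i\Bigl(1-\eps\int y_i\dm\sigma_+(y)\Bigr)\delta_{e_i}
\]
belongs to $\Mcal_d$ and satisfies $\Phi f=\eps\,\sigma_+f$. Define $\Psi$ in
the same way from $\sigma_-$.
\end{proof}

\section{Change of the tail index: $\apl$ in general dimension}\label{sec:3}
This section determines what ordering at some tail indices says about the
others. The answer is given by the following theorem, which is the main
result of the paper.

\begin{theorem}\label{thm:main}
Let $S\subset[0,\infty)$ be non-empty and compact, let $\alpha\ge0$, and
consider the condition
\begin{equation}\label{eq:cond}
\alpha\in S\qquad\text{or}\qquad\min S\le\alpha\le2 .
\end{equation}
\begin{enumerate}[(a)]
\item If \eqref{eq:cond} holds and $\Psi,\Phi\in\Mcal_d$ satisfy
$\Psi\preceq_\beta\Phi$ for all $\beta\in S$, then $\Psi\preceq_\alpha\Phi$.
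\item Suppose that $d\ge3$ or $\alpha\le2$. If \eqref{eq:cond} fails, then
there are finitely supported $\Psi,\Phi\in\Mcal_d$ such that
$\Psi\preceq_\beta\Phi$ for all $\beta\in S$, but not
$\Psi\preceq_\alpha\Phi$.
\end{enumerate}
\end{theorem}

Before turning to the proof, we translate this into a statement about loss
vectors by means of Proposition~\ref{prop:MR}. The equivalence of (i) and
(ii) below is the theorem of Mainik and R\"uschendorf.

\begin{corollary}\label{cor:main}
Let $\beta\in(0,2]\setminus\{1\}$ and let $(X,Y)$ be a $\beta$-model for
$(\Psi,\Phi)$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item $X\apl Y$.
\item $\Psi\ordG{\beta}\Phi$.
\item For every $\alpha\in[\beta,2]\setminus\{1\}$, every $\alpha$-model
$(X',Y')$ for $(\Psi,\Phi)$ satisfies $X'\apl Y'$ if $\alpha$ and $\beta$ lie
on the same side of $1$, and $Y'\apl X'$ otherwise.
\end{enumerate}
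For $d\ge3$ the equivalence fails in general if any further positive index
$\alpha\ne1$ is admitted in (iii).
\end{corollary}

\begin{remark}
\begin{enumerate}[(a)]
\item Suppose the tail index is only known to lie in an interval
$[\beta_1,\beta_2]\subset(0,2]$. Then $\Psi\preceq_\alpha\Phi$ holds
throughout the interval as soon as it holds at $\beta_1$. Above $2$, even
ordering at both endpoints is not enough (cf.\ Proposition~\ref{prop:flip}).
\item Since $k_2(x)=2\sum_{i<j}\sqrt{x_ix_j}$, the last order $\preceq_2$ in
the chain is the entrywise order of the matrices
$(\int\sqrt{s_is_j}\dm\Psi)_{i,j}$. These are the tail pairwise dependence
matrices of \citet{CT}. Their ordering is thus necessary for
$\Psi\preceq_\beta\Phi$ whenever $\beta\le2$.
\end{enumerate}
\end{remark}

Part (a) of the theorem rests on a mixing identity. For $\alpha<1$ it reduces
to the classical representation of $\ell^p$-norms by Fr\'echet and positive
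stable multipliers, familiar from logistic models \citep{Tawn} and from the
geometry of stable laws \citep{Molchanov}. For $\alpha\ge1$ these multipliers
have infinite mean. Subtracting the marginal terms keeps the expectation
finite for all $\alpha<2$.

\begin{lemma}\label{lem:mix}
For $0\le\beta<\alpha<2$ there is a random vector $W$ with independent,
identically distributed, positive components such that
\begin{equation}\label{eq:mix}
\Gamma(2-\alpha)\,k_\alpha(x)=\Gamma(2-\beta)\,\E k_\beta(xW),
\qquad x\in\R_+^d .
\end{equation}
\end{lemma}

\begin{proof}
For $0<\gamma<2$ let $Z_\gamma$ have independent components with distribution
function $\exp(-v^{-1/\gamma})$, $v>0$. We first show that
\begin{equation}\label{eq:frechet}
\E k_0(xZ_\gamma)=\Gamma(2-\gamma)\,k_\gamma(x).
\end{equation}
We have
\[
k_0(y)=\int_0^\infty\Bigl(\sum_i1\{y_i>v\}-1\{\max_iy_i>v\}\Bigr)\dm v
\]
with a non-negative integrand. Taking expectations and substituting
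$v=t^{-\gamma}$ gives, with $u=x^{1/\gamma}$,
\[
\E k_0(xZ_\gamma)=\gamma\int_0^\infty
\Bigl(\sum_i(1-\ee^{-tu_i})-(1-\ee^{-t\|u\|_1})\Bigr)t^{-\gamma-1}\dm t .
\]
Now keep $u$ fixed. The bracket is bounded and is $O(t^2)$ as $t\to0$, so the
right side is holomorphic in $\gamma$ for $0<\operatorname{Re}\gamma<2$. For
$0<\gamma<1$, termwise integration shows that it equals
\[
\Gamma(1-\gamma)\Bigl(\sum_iu_i^\gamma-\|u\|_1^\gamma\Bigr)
=\Gamma(2-\gamma)\,\frac{\|u\|_1^\gamma-\sum_iu_i^\gamma}{\gamma-1}.
\]
The singularity at $\gamma=1$ is removable, with value $k_1(u)$. Analytic
continuation proves \eqref{eq:frechet}.

For $\beta=0$ take $W=Z_\alpha$. For $\beta>0$ let $W_i=T_i^\beta$, where the
$T_i$ are positive stable with $\E\ee^{-tT_i}=\exp(-t^{\beta/\alpha})$,
independent of each other and of $Z_\beta$. The components of $WZ_\beta$ have
distribution function $\E\exp(-T_iv^{-1/\beta})=\exp(-v^{-1/\alpha})$. Hence
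$WZ_\beta$ has the law of $Z_\alpha$. Conditioning on $W$ and applying
\eqref{eq:frechet} at $\alpha$ and at $\beta$ yields \eqref{eq:mix}.
\end{proof}

The counter-examples above index $2$ are built from pairs of losses of very
different sizes. For $M\ge1$, $\gamma\ge2$, and $\xi\in\Sigma^d$ put
\[
\kappa_M:=\sum_{i\ne j}\delta_{Me_i+M^{-1}e_j},\qquad
\theta(\gamma):=1-\frac2\gamma,\qquad Q(\xi):=\sum_{i<j}\xi_i\xi_j .
\]
By homogeneity, the sign of $K_\gamma\sigma$ only has to be checked at the
points $\xi^\gamma$ with $\xi\in\Sigma^d$.

\begin{lemma}\label{lem:pairs}
For $N\ge2$ there is $C=C(d,N)$ such that, for all $\gamma\in[2,N]$,
$M\ge1$, and $\xi\in\Sigma^d$,
\[
C^{-1}M^{\theta(\gamma)}Q(\xi)\le K_\gamma\kappa_M(\xi^\gamma)
\le C\,M^{\theta(\gamma)}Q(\xi).
\]
\end{lemma}

\begin{proof}
For $\gamma\ge2$, formula \eqref{eq:double} gives
\[
u_1^{\gamma-1}u_2\le k_\gamma(u_1^\gamma,u_2^\gamma)
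\le\gamma u_1u_2(u_1+u_2)^{\gamma-2}.
\]
Take $u_1=\xi_iM^{1/\gamma}$ and $u_2=\xi_jM^{-1/\gamma}$. The contribution
of the pair $(i,j)$ then lies between
$\xi_i^{\gamma-1}\xi_jM^{\theta(\gamma)}$ and
$\gamma\xi_i\xi_jM^{\theta(\gamma)}$. Summation gives the upper bound. For
the lower bound let $\xi_i$ and $\xi_j$ be the largest and second largest
weights, so that $\xi_i\ge1/d$ and $\xi_i\xi_j\ge Q(\xi)/d^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a). Put $\beta=\min S$. Only the case $\beta<\alpha\le2$ needs proof.
If $\alpha<2$, Lemma~\ref{lem:mix} and Tonelli's theorem give
\[
K_\alpha\Psi(x)=\frac{\Gamma(2-\beta)}{\Gamma(2-\alpha)}\,\E K_\beta\Psi(xW)
\le\frac{\Gamma(2-\beta)}{\Gamma(2-\alpha)}\,\E K_\beta\Phi(xW)
=K_\alpha\Phi(x).
\]
The case $\alpha=2$ follows by dominated convergence as $\alpha\uparrow2$.

Part (b). By Lemma~\ref{lem:real} it suffices to find a finitely supported
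$\sigma$ such that $K_\gamma\sigma\ge0$ for all $\gamma\in S$, while
$K_\alpha\sigma$ takes a negative value. Let $N=\max(S\cup\{2,\alpha\})$, and
let $C$ be the constant of Lemma~\ref{lem:pairs}. There are three cases.

\emph{Case 1: $\alpha>2$, $\alpha\notin S$, and $d\ge3$.} Let
\[
\tau_M:=\delta_{e_1+e_2+Me_3}-\delta_{e_1+Me_3}-\delta_{e_2+Me_3}.
\]
Inclusion--exclusion for the maximum gives
\begin{equation}\label{eq:tau0}
K_0\tau_M(x)=\min(x_1,x_2)-\min(x_1,x_2,Mx_3)\le K_0\kappa_1(x).
\end{equation}
For $\gamma\in[2,N]$ we have
\[
K_\gamma\tau_M(\xi^\gamma)=\gamma\int_0^{\xi_1}\!\!\int_0^{\xi_2}
\bigl(a+b+M^{1/\gamma}\xi_3\bigr)^{\gamma-2}\dm b\dm a,
\]
and therefore
\begin{equation}\label{eq:tau}
\xi_1\xi_2\xi_3^{\gamma-2}M^{\theta(\gamma)}\le K_\gamma\tau_M(\xi^\gamma)
\le NM^{\theta(\gamma)}Q(\xi).
\end{equation}
Write $\theta_0=\theta(\alpha)>0$, fix $0<\eps<d^{-\alpha}/(2C)$, and set
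\[
\sigma:=\eps M^{\theta_0}\kappa_1+\eps M^{-\theta_0}\kappa_{M^2}-\tau_M .
\]
At $\xi=(1/d,\dots,1/d)$, Lemma~\ref{lem:pairs} and \eqref{eq:tau} give
\[
K_\alpha\sigma(\xi^\alpha)\le(2\eps C-d^{-\alpha})M^{\theta_0}<0
\]
for every $M\ge1$. For $\gamma\in S\cap[2,\infty)$ they give
\[
K_\gamma\sigma(\xi^\gamma)\ge M^{\theta(\gamma)}Q(\xi)
\Bigl(\frac\eps C\bigl(M^{\theta_0-\theta(\gamma)}
+M^{\theta(\gamma)-\theta_0}\bigr)-N\Bigr).
\]
Since $S$ is compact and does not contain $\alpha$, the difference
$|\theta(\gamma)-\theta_0|$ is bounded away from zero. For large $M$ the last
expression is thus non-negative for all these $\gamma$. If also
$\eps M^{\theta_0}\ge1$, then $K_0\sigma\ge0$ by \eqref{eq:tau0}. Part (a)
and Lemma~\ref{lem:real} then give $K_\gamma\sigma\ge0$ for all $\gamma\le2$.

\emph{Case 2: $\alpha=2<\min S$.} Take $\sigma=\kappa_M-2\kappa_1$. As
$k_2(x_1,x_2)=2\sqrt{x_1x_2}$, we have $K_2\sigma=-K_2\kappa_1$, which is
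negative at $(1,\dots,1)$. By Lemma~\ref{lem:pairs}, $K_\gamma\sigma\ge0$ for
all $\gamma\in S$ once $M^{\theta(\min S)}\ge2C^2$.

\emph{Case 3: $\alpha<2$ and $\alpha<\beta:=\min S$.} Choose $\alpha_1\ne1$
with $\alpha<\alpha_1<\min(\beta,2)$, and $r$ with $\pi\alpha_1<r<\pi\beta$.
By part (a) it is enough to make $K_{\alpha_1}\sigma$ negative somewhere.

Let $f_\gamma(t):=k_\gamma(1,\ee^t)$. For $\gamma\in[\beta,N]$ and real $t$
and $z$, formula \eqref{eq:double} yields
\[
f_\gamma(t+z)=\gamma w\int_0^1\!\!\int_0^{\ee^{t/\gamma}}
(a+wb)^{\gamma-2}\dm b\dm a,\qquad w=\ee^{z/\gamma}.
\]
The right side is holomorphic in $z$ for $|\Imag z|<\pi\beta$. If $|z|\le r$,
then $\ee^{-r/\beta}\le|w|\le\ee^{r/\beta}$ and $|\arg w|\le r/\beta<\pi$, so
that
\[
\cos\bigl(r/(2\beta)\bigr)\,(a+|w|b)\le|a+wb|\le a+|w|b .
\]
Hence there is a constant $A$, independent of $t\in\R$ and
$\gamma\in[\beta,N]$, with
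\begin{equation}\label{eq:harnack}
|f_\gamma(t+z)|\le Af_\gamma(t),\qquad|z|\le r .
\end{equation}
Cauchy's estimate gives $|f_\gamma^{(n)}(t)|\le An!\,r^{-n}f_\gamma(t)$. Let
$\Delta_h$ be the forward difference with step $h\in(0,r/n]$. Then
$h^{-n}\Delta_h^nf_\gamma(t)=f_\gamma^{(n)}(t')$ for some $t'\in[t,t+r]$, and
a second use of \eqref{eq:harnack} gives
\begin{equation}\label{eq:diff}
|h^{-n}\Delta_h^nf_\gamma(t)|\le A^2n!\,r^{-n}f_\gamma(t),
\qquad t\in\R,\ \gamma\in[\beta,N].
\end{equation}

On the other hand, $\alpha_1$ is not an integer, so
\[
f_{\alpha_1}(z)=\frac{(1+\ee^{z/\alpha_1})^{\alpha_1}-1-\ee^z}{\alpha_1-1}
\]
has a branch point at $\ii\pi\alpha_1$. Its Taylor series at $0$ has radius
of convergence $\pi\alpha_1<r$. Thus
$|f_{\alpha_1}^{(n)}(0)|>A^2n!\,r^{-n}f_{\alpha_1}(0)$ for some $n\ge1$. For
small $h$, the same inequality holds with $h^{-n}\Delta_h^nf_{\alpha_1}(0)$
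in place of the derivative. Define
\[
\sigma:=A^2n!\,r^{-n}\delta_{e_1+e_2}\pm
h^{-n}\sum_{j=0}^n(-1)^{n-j}\binom nj\delta_{e_1+\exp(jh)e_2}.
\]
If $x_1x_2=0$, then $K_\gamma\sigma(x)=0$. Otherwise, with $t=\log(x_2/x_1)$,
\[
K_\gamma\sigma(x)=x_1\bigl(A^2n!\,r^{-n}f_\gamma(t)
\pm h^{-n}\Delta_h^nf_\gamma(t)\bigr).
\]
By \eqref{eq:diff} this is non-negative for $\gamma\in S$ and either sign.
For one of the two signs it is negative at $\gamma=\alpha_1$ and $t=0$.
\end{proof}

The last result of this section shows that, above index $2$, a comparison can
change its direction any finite number of times. This happens already in
dimension two.

\begin{proposition}\label{prop:flip}
Let $d\ge2$, let $\alpha_1,\dots,\alpha_n\ge2$ be distinct, and let
$\eps_1,\dots,\eps_n\in\{-1,1\}$. There are finitely supported
$\Psi,\Phi\in\Mcal_d$ such that
\[
\eps_j\bigl(K_{\alpha_j}\Phi(x)-K_{\alpha_j}\Psi(x)\bigr)>0,\qquad j=1,\dots,n,
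\]
whenever $x\in\R_+^d$ has at least two positive components.
\end{proposition}

\begin{proof}
Put $\theta_l=\theta(\alpha_l)\ge0$ and
$\sigma=\sum_l\eps_lM^{-\theta_l^2}\kappa_{M^{2\theta_l}}$. By
Lemma~\ref{lem:pairs}, the contribution of the $l$-th summand to
$K_{\alpha_j}\sigma(\xi^{\alpha_j})$ is
$\eps_lM^{\theta_j^2-(\theta_j-\theta_l)^2}Q(\xi)$ times a factor in
$[C^{-1},C]$. For large $M$ the term $l=j$ dominates the sum of the others,
uniformly over $\xi$ with $Q(\xi)>0$. Now apply Lemma~\ref{lem:real}.
\end{proof}

\section{Bivariate models: $\apl$ and conjugate tail indices}\label{sec:4}
Theorem~\ref{thm:main}(b) leaves out the case $d=2$, $\alpha>2$. Here further
implications exist, and Theorem~\ref{thm:biv} identifies all those with a
single index as premise.

For $1<\beta<2<\alpha$ we use the abbreviations
\[
\rho:=\beta/\alpha,\qquad\lambda:=2-\beta,\qquad\eta:=1+\rho-\beta .
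\]
Then $\rho,\lambda\in(0,1)$, and $\eta>0$ holds exactly when
$\beta<\alpha':=\alpha/(\alpha-1)$. In that case define, for $v,t>0$ and with
principal powers,
\begin{align}
V(v)&:=v^\eta\,\Imag\bigl[\ee^{\ii\pi\rho}
(1+v^\rho\ee^{\ii\pi\rho})^{\alpha-2}\bigr],\nonumber\\
m_{\alpha,\beta}(t)&:=\frac1\pi\int_0^1
\Bigl(\frac w{1-w}\Bigr)^{\beta-1}V'(tw)\dm w .\label{eq:m}
\end{align}

\begin{theorem}\label{thm:biv}
Let $d=2$ and $\alpha>2$. There is $\beta^*(\alpha)\in(1,2)$ such that, for
every $\beta\ge0$ with $\beta\ne\alpha$, the order $\preceq_\beta$ implies
$\preceq_\alpha$ on $\Mcal_2$ if and only if $\beta\le\beta^*(\alpha)$.
\begin{enumerate}[(a)]
\item If $\alpha\ge3$, then $\beta^*(\alpha)=\alpha/(\alpha-1)$.
\item If $2<\alpha<3$, then $\alpha/2\le\beta^*(\alpha)<\alpha/(\alpha-1)$,
and $\beta^*(\alpha)$ is the largest $\beta\in(1,\alpha')$ for which
$m_{\alpha,\beta}\ge0$ on $(0,\infty)$.
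\end{enumerate}
\end{theorem}

In particular, for $d=2$ ordering at a single index $\beta\le1$ gives
ordering at every $\alpha\ge\beta$. The proof needs two lemmas. The first
reduces the problem to a generalized Stieltjes representation of the function
\[
H(z):=z^{\rho-1}(1+z^\rho)^{\alpha-2}.
\]

\begin{lemma}\label{lem:dual}
Let $1<\beta<2<\alpha$. Then $\preceq_\beta$ implies $\preceq_\alpha$ on
$\Mcal_2$ if and only if there is a finite non-negative measure $\mu$ on
$[0,1]$ with
\begin{equation}\label{eq:stieltjes}
H(z)=\int\bigl((1-p)z+p\bigr)^{-\lambda}\dm\mu(p),\qquad z>0 .
\end{equation}
\end{lemma}

\begin{proof}
For $x\in\R_+^2$, $v=x^{1/\beta}$, and $p\in[0,1]$ let
\[
\phi_p(x):=\int_0^{v_1}\!\!\int_0^{v_2}\bigl((1-p)a+pb\bigr)^{-\lambda}\dm b\dm a .
\]
The integrand is at most $a^{-\lambda}+b^{-\lambda}$. Hence $\phi_p(x)$ is
continuous in $p$ and locally bounded in $x$, uniformly in $p$. Moreover,
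$\phi_p(1,1)\ge1$. By \eqref{eq:double},
\[
\beta p(1-p)\,\phi_p(x)=k_\beta\bigl((1-p)^\beta x_1,\,p^\beta x_2\bigr).
\]
Thus $K_\beta\sigma\ge0$ is equivalent to $\sigma\phi_p\ge0$ for all
$p\in[0,1]$. Replacing $a,b$ by $a^\rho,b^\rho$ in \eqref{eq:double} gives
\[
k_\alpha(x)=\alpha\rho^2\int_0^{v_1}\!\!\int_0^{v_2}b^{-\lambda}H(a/b)\dm b\dm a .
\]
Integration in one direction, and differentiation in $v_1$ and $v_2$ in the
other, show that \eqref{eq:stieltjes} is equivalent to
\begin{equation}\label{eq:cone}
k_\alpha=\alpha\rho^2\int\phi_p\dm\mu(p).
\end{equation}

Suppose that \eqref{eq:cone} holds and $K_\beta\sigma\ge0$. Then
$\sigma k_\alpha\ge0$. The image of $\sigma$ under $y\mapsto xy$ satisfies
the same assumption, so $K_\alpha\sigma(x)\ge0$ for every $x$. Taking
$\sigma=\Phi-\Psi$ proves sufficiency.

For necessity, consider the convex cone of all functions $\int\phi_p\dm\mu(p)$
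with finite $\mu\ge0$. It is closed in the topology of pointwise convergence
on $\R_+^2$. Indeed, the value at $(1,1)$ bounds the mass of $\mu$, and the
measures on $[0,1]$ with mass at most a given constant form a weakly compact
set. If $k_\alpha$ is not in the cone, the Hahn--Banach theorem separates it
from the cone by a continuous linear functional. Such a functional is a
finitely supported signed measure $\sigma$, and we obtain $\sigma\phi_p\ge0$
for all $p$ and $\sigma k_\alpha<0$. By Lemma~\ref{lem:real},
$\preceq_\beta$ does not imply $\preceq_\alpha$.
\end{proof}

The second lemma finds the only candidate for $\mu$. It uses the standard
device of changing the order of a Stieltjes transform by fractional
integration \citep[cf.][]{KP}.

\begin{lemma}\label{lem:inv}
Let $\alpha>2$ and $1<\beta<\alpha'$. Then \eqref{eq:stieltjes} holds for
some finite $\mu\ge0$ if and only if $m_{\alpha,\beta}\ge0$. This is the case
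if $\beta\le\alpha/2$.
\end{lemma}

\begin{proof}
The function $H$ is holomorphic on $\mathbb C\setminus(-\infty,0]$ and has
continuous boundary values on both sides of $(-\infty,0)$. It is
$O(|z|^{\rho-1})$ at zero and $O(|z|^{-\eta})$ at infinity. Moreover,
$-\Imag H(-v+\ii0)=v^{-\lambda}V(v)$. Cauchy's formula on a keyhole contour
gives
\[
H(z)=\frac1\pi\int_0^\infty\frac{v^{-\lambda}V(v)}{z+v}\dm v
=\frac1\pi\int_0^\infty V'(r)\int_r^\infty\frac{v^{-\lambda}}{z+v}\dm v\dm r,
\qquad z>0 .
\]
The second equality uses $V(0+)=0$ and Fubini's theorem. To justify the
latter, note that $V'(r)$ is $O(r^{\eta-1})$ at zero and $O(r^{-\rho})$ at
infinity. The inner integral is bounded in $r$ and is $O(r^{-\lambda})$ at
infinity, and $\rho+\lambda=1+\eta>1$.

The substitution $v=r(z+t)/(t-r)$ shows that
\[
\int_r^\infty\frac{v^{-\lambda}}{z+v}\dm v
=\int_r^\infty\frac{r^{1-\lambda}(t-r)^{\lambda-1}}{t\,(z+t)^\lambda}\dm t .
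\]
Interchanging the integrals again and putting $r=tw$, we obtain the
absolutely convergent representation
\[
H(z)=\int_0^\infty(z+t)^{-\lambda}\,m_{\alpha,\beta}(t)\dm t .
\]
The bounds on $V'$ also show that $m_{\alpha,\beta}$ is continuous. Thus
\eqref{eq:stieltjes} holds for a finite signed measure, namely the image of
$(1+t)^{-\lambda}m_{\alpha,\beta}(t)\dm t$ under $p=t/(1+t)$. There is only
one such measure, because the derivatives of \eqref{eq:stieltjes} at $z=1$
determine all its moments. This proves the equivalence.

Now let $\rho\le1/2$ and write $V(v)=v^\eta U(v^\rho)$. Then
$U(0)=\sin\pi\rho>0$ and
\[
U'(w)=(\alpha-2)\,|1+w\ee^{\ii\pi\rho}|^{\alpha-3}
\sin\bigl(2\pi\rho+(\alpha-3)\varphi\bigr),
\]
where $\varphi=\arg(1+w\ee^{\ii\pi\rho})\in[0,\pi\rho]$. The argument of the
sine lies between $2\pi\rho$ and $(\alpha-1)\pi\rho=\pi(1-\eta)$, and both
numbers belong to $[0,\pi]$. Hence $U'\ge0$, so $V'\ge0$ and
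$m_{\alpha,\beta}\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:biv}]
Proposition~\ref{prop:flip} excludes all $\beta\ge2$ other than $\alpha$. Let
$B$ be the set of $\beta\in[0,2)$ for which $\preceq_\beta$ implies
$\preceq_\alpha$. By Theorem~\ref{thm:main}(a), $\beta\in B$ entails
$[0,\beta]\subset B$. Every measure in \eqref{eq:stieltjes} has mass
$H(1)=2^{\alpha-2}$. Passing to weakly convergent subsequences therefore
shows that $B\cap(1,2)$ is closed in $(1,2)$.

If $\beta\in B\cap(1,2)$, then \eqref{eq:stieltjes} gives
\[
z^{\rho-1}\le H(z)\le2^{\alpha-2}z^{-\lambda},\qquad0<z\le1 .
\]
This forces $\eta\ge0$, that is, $\beta\le\alpha'<2$. Conversely, by
Lemmas~\ref{lem:dual} and~\ref{lem:inv}, $B$ contains every $\beta$ with
$1<\beta<\min(\alpha/2,\alpha')$. Hence $B=[0,\beta^*(\alpha)]$ with
\[
\min(\alpha/2,\alpha')\le\beta^*(\alpha)\le\alpha' .
\]
For $\alpha\ge3$ we have $\alpha'\le\alpha/2$, which proves (a).

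For $2<\alpha<3$ we have $\alpha/2<\alpha'$. In view of Lemma~\ref{lem:inv},
it remains to exclude $\beta=\alpha'$. For this value,
$\rho=1/(\alpha-1)>1/2$ and $\lambda=1-\rho$. If \eqref{eq:stieltjes} held,
dominated convergence would give
$\mu(\{0\})=\lim_{z\downarrow0}z^\lambda H(z)=1$. Then $H(z)-z^{-\lambda}$
would be non-increasing on $(0,\infty)$. But this function is strictly
positive, and
\[
H(z)-z^{-\lambda}\sim(\alpha-2)z^{2\rho-1}\to0,\qquad z\downarrow0 .
\]
This contradiction proves (b).
\end{proof}

\section{Relations to orthant and concordance orders}\label{sec:5}
By Proposition~4.4 of \citet{MR}, supermodular ordering of $C_\Psi$ and
$C_\Phi$ implies $\Psi\preceq_\alpha\Phi$ for all positive $\alpha\ne1$. We
now determine when an orthant order is enough. For
$I\subset\{1,\dots,d\}$ with $|I|\ge2$ put
\[
\Lambda_I\sigma(x):=\int\min_{i\in I}x_iy_i\dm\sigma(y).
\]
We write $\Psi\lo\Phi$ if $C_\Psi\le C_\Phi$, and $\Psi\uo\Phi$ if
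$\Lambda_I\Psi\le\Lambda_I\Phi$ for all such $I$. If both hold, we write
$\Psi\co\Phi$. These are the lower orthant, upper orthant, and concordance
orders of the exponent measures. They agree with the corresponding orders of
the simple max-stable laws \citep[Theorem~4.1]{CS}, where the lower orthant
order is written in the opposite direction. The supermodular order implies
all three.

\begin{theorem}\label{thm:orthant}
Let $\alpha>0$ and $d\ge3$. On $\Mcal_d$, the order $\preceq_\alpha$ is
implied by
\begin{enumerate}[(a)]
\item $\lo$ if and only if $\alpha\le2$;
\item $\uo$ if and only if $\alpha\in\{2,3,\dots\}$ or $\alpha\ge d-1$;
\item $\co$ if and only if $\alpha\le2$, or $\alpha$ is an integer, or
$\alpha\ge d-1$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $d=2$ the three orders coincide with the supermodular order. For
$\alpha<1$, sufficiency in (a) is a form of the known fact that the lower
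orthant order compares Laplace transforms of weighted sums
\citep[cf.][Section~3]{CS}. Sufficiency in (b) follows the classical argument
with $\Delta$-monotone functions \citep{Rue}. The point of the theorem is
that the ranges are exact. In particular, the concordance order works only
when one of the two orthant orders works alone.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:orthant}]
Part (a) is Theorem~\ref{thm:main} with $S=\{0\}$.

For the other parts let $c_n:=\prod_{j=2}^{n-1}(\alpha-j)$, with $c_2=1$.
For $u=x^{1/\alpha}$ put
\[
R_I(x):=\alpha\int_{\prod_{i\in I}[0,u_i]}
\Bigl(\sum_{i\in I}a_i\Bigr)^{\alpha-|I|}\dm a
=\int\min_{i\in I}x_iw_i^{-\alpha}\dm w .
\]
The last integral is over the unit simplex in $\R^I$. It arises from the
coordinates $a=rw$, in which $\mathrm da=r^{|I|-1}\dm r\dm w$. Expand
$(\sum_iu_i)^\alpha$ into its mixed differences at the origin. Those of order
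one sum to $\sum_ix_i$, and the one belonging to a set $I$ with $|I|\ge2$
equals $(\alpha-1)c_{|I|}R_I(x)$. Hence $k_\alpha=\sum_{|I|\ge2}c_{|I|}R_I$,
where the case $\alpha=1$ follows by continuity. Together with
inclusion--exclusion for $k_0$, this gives
\begin{equation}\label{eq:expand}
K_\alpha\sigma(x)=\sum_{|I|\ge2}c_{|I|}\int\Lambda_I\sigma(xw^{-\alpha})\dm w,
\qquad K_0\sigma=\sum_{|I|\ge2}(-1)^{|I|}\Lambda_I\sigma .
\end{equation}
Only the coordinates in $I$ enter the $I$-th integral.

If $\alpha\in\{2,3,\dots\}$ or $\alpha\ge d-1$, then $c_n\ge0$ for all
$n\le d$. This proves sufficiency in (b), and together with (a) also in (c).

For necessity let $3\le n\le d$, $J=\{1,\dots,n\}$, and $L\ge1$. Put
\[
y:=e_1+e_2+L^\alpha(e_3+\dots+e_n),\qquad
\chi:=\sum_{I\subset J}(-1)^{n-|I|}\delta_{y_I},
\]
where $y_I$ is obtained from $y$ by setting the coordinates outside $I$ to
zero. The alternating signs give $\Lambda_I\chi=0$ for $I\ne J$, whereas
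$\Lambda_J\chi(x)=\min_{i\in J}x_iy_i$. By \eqref{eq:expand},
\begin{equation}\label{eq:chi}
K_\alpha\chi(x)=c_nR_J(xy),\qquad K_0\chi(x)=(-1)^n\min_{i\in J}x_iy_i .
\end{equation}

If $\alpha<2$, take $n=3$. Then $c_3<0$, and Lemma~\ref{lem:real} applied to
$\chi$ gives a pair ordered by $\uo$ but not by $\preceq_\alpha$.

Finally, let $\alpha\in(2,d-1)$ be non-integer, and take
$n=\lceil\alpha\rceil+1\le d$. Exactly one factor of $c_n$ is negative, so
$c_n<0$. Let $\sigma=\delta_{e_1+e_2}+\chi$. All $\Lambda_I\sigma$ are
non-negative, and
\[
K_0\sigma(x)\ge\min(x_1,x_2)-\min_{i\in J}x_iy_i\ge0 .
\]
Since $\alpha<n$, we have
$R_J(y)\ge\alpha L^{n-2}(nL)^{\alpha-n}=\alpha n^{\alpha-n}L^{\alpha-2}$.
Thus
\[
K_\alpha\sigma(1,\dots,1)=k_\alpha(1,1)+c_nR_J(y)<0
\]
for large $L$. Lemma~\ref{lem:real} gives a pair ordered by $\co$ but not by
$\preceq_\alpha$. This completes the proof of (b) and (c).
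\end{proof}

\section{Examples}\label{sec:6}
The first example shows both phase changes in a simple factor model. The
second shows that the restriction to non-negative losses cannot be removed.

\begin{example}
Let $Z_1,\dots,Z_4$ be independent Pareto variables with
$\Prob\{Z_j>t\}=t^{-\alpha}$ for $t\ge1$, and let
\[
X=(Z_1+Z_2,\,Z_1+Z_3,\,Z_2+Z_3),\qquad
Y=(Z_1+Z_4,\,Z_2+Z_4,\,Z_3+Z_4).
\]
The two vectors have the same bivariate distributions. Their canonical
spectral measures $\Psi$ and $\Phi$ do not depend on $\alpha$. On functions
that are homogeneous of degree one, $\Phi-\Psi$ acts as $\chi/2$, with $\chi$
as above for $n=3$ and $L=1$. Hence \eqref{eq:chi} gives
\[
K_\alpha\Phi-K_\alpha\Psi=\tfrac12(\alpha-2)R_{\{1,2,3\}} .
\]
It follows that $X\apl Y$ for $\alpha<1$, that $Y\apl X$ for $1<\alpha<2$,
and that again $X\apl Y$ for $\alpha>2$. Each comparison is strict for
portfolios with three positive weights.

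Here $\Phi\lo\Psi$ and $\Psi\uo\Phi$, and neither relation can be reversed.
The extreme value copulas are therefore not comparable in the supermodular
order. Theorem~\ref{thm:orthant} still yields all three comparisons: part (a)
applies below $2$ and part (b) above $2$.
\end{example}

\begin{example}\label{ex:gains}
For vectors with both losses and gains, canonical spectral measures live on
the whole $\ell^1$-sphere and satisfy $\int|s_i|\dm\Psi=1$. The order
$\ordG{\gamma}$ is then generated by the functions
\[
g_{\xi,\gamma}(s)=\Bigl(\sum_i\xi_i\operatorname{sign}(s_i)
|s_i|^{1/\gamma}\Bigr)_+^\gamma .
\]
Let $d=2$ and $0<\beta<2$. We construct $\Psi$ and $\Phi$ that are ordered by
$\ordG{\beta}$ in both directions, but are not comparable by $\ordG{\alpha}$
for any $\alpha>\beta$.

Let $f(u)=\ee^{-u^2/2}\sin(\pi\beta(u+1/2))$. A Gaussian integral gives
\begin{equation}\label{eq:gauss}
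\int_\R\ee^{yu}f(u)\dm u=c\,\ee^{y^2/2}\sin\bigl(\pi\beta(y+1/2)\bigr),
\qquad y\in\mathbb C,
\end{equation}
with a constant $c>0$. Consider the signed measure
\[
\sigma=\int_\R\bigl(\delta_{(\ee^{-u/2},\,-\ee^{u/2})}
-\delta_{(-\ee^{u/2},\,\ee^{-u/2})}\bigr)f(u)\dm u ,
\]
whose total variation has a finite first moment. As in Lemma~\ref{lem:real},
project $\eps\sigma_+$ and $\eps\sigma_-$ onto the sphere, for small
$\eps>0$, and add atoms at $\pm e_1,\pm e_2$. This produces $\Phi$ and $\Psi$
under which each of $(s_1)_\pm$ and $(s_2)_\pm$ has integral $1/2$. They
therefore agree on the portfolios $e_1$ and $e_2$.

For any other portfolio, $\xi^\gamma$ is proportional to
$(\ee^{t/2},\ee^{-t/2})$ for some $t\in\R$. Subtracting
$\sum_i\xi_i^\gamma(s_i)_+$ from $g_{\xi,\gamma}$ leaves a function that
vanishes on the axes. Integrating it against $\sigma$ shows that
$(\Phi-\Psi)g_{\xi,\gamma}$ is a positive multiple of
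$F_\gamma(-t)-F_\gamma(t)$, where
\[
F_\gamma:=h_\gamma*f,\qquad
h_\gamma(t):=\ee^{t/2}\bigl(1-(1-\ee^{-t/\gamma})_+^\gamma\bigr).
\]
A non-zero odd function takes both signs. So it suffices to show that
$F_\beta$ is even and that $F_\alpha$ is not.

Since $\beta<2$, the function $h_\beta$ is integrable. With
$z=1/2+\ii\omega$, integration by parts and the substitution
$w=\ee^{-t/\beta}$ give
\[
\int_\R\ee^{\ii\omega t}h_\beta(t)\dm t
=\frac\beta z\int_0^1w^{-\beta z}(1-w)^{\beta-1}\dm w
=\frac{\Gamma(1+\beta)\,\Gamma(1-\beta z)}{z\,\Gamma(1+\beta(1-z))}.
\]
By \eqref{eq:gauss} and the reflection formula, the Fourier transform of
$F_\beta$ is
\[
\frac{c\,\pi\beta\,\Gamma(1+\beta)\,\ee^{-\omega^2/2}}
{\Gamma(1+\beta z)\,\Gamma(1+\beta(1-z))}.
\]
This is even in $\omega$, so $F_\beta$ is even.

Now let $\alpha>\beta$ and $q=1/2-1/\alpha$. The function
$\ee^{-qt}h_\alpha(t)$ is bounded on $\R$ and tends to $\alpha$ as
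$t\to\infty$. Dominated convergence and \eqref{eq:gauss} give
\[
\lim_{t\to\infty}\ee^{-qt}F_\alpha(t)
=\alpha c\,\ee^{q^2/2}\sin(\pi\beta/\alpha)>0 .
\]
On the other hand, $0\le h_\alpha(s)\le\ee^{s/2}$, with equality on the right
for $s\le0$, and \eqref{eq:gauss} vanishes at $y=-1/2$. Consequently
\[
|F_\alpha(-t)|\le\int_{-\infty}^{-t}\ee^{-(t+u)/2}|f(u)|\dm u ,
\]
which decays faster than every exponential as $t\to\infty$. Hence $F_\alpha$
is not even.
\end{example}

\begin{remark}
Two questions remain open in dimension two. The first is whether the
threshold $\beta^*(\alpha)$ for $2<\alpha<3$ has a simpler description than
the sign condition on \eqref{eq:m}. The second is which orders
$\preceq_\alpha$ with $\alpha>2$ follow from ordering at several indices
together. For $d\ge3$ and compact sets of indices, the latter question is
settled by Theorem~\ref{thm:main}.
\end{remark}

\begin{thebibliography}{99}

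\bibitem[Barbe et~al.(2006)]{BFG}
P.~Barbe, A.-L. Foug\`eres, and C.~Genest.
On the tail behavior of sums of dependent risks.
\emph{ASTIN Bull.}, 36:361--373, 2006.

\bibitem[Chen et~al.(2026)]{Chen}
Y.~Chen, K.~C. Cheung, H.~K. Ling, Q.~Tang, and S.~C.~P. Yam.
Asymptotic diversification of Value-at-Risk with heterogeneous tails.
arXiv:2611.41694, 2026.

\bibitem[Cooley and Thibaud(2019)]{CT}
D.~Cooley and E.~Thibaud.
Decompositions of dependence for high-dimensional extremes.
\emph{Biometrika}, 106:587--604, 2019.

\bibitem[Corradini and Strokorb(2024)]{CS}
M.~Corradini and K.~Strokorb.
Stochastic ordering in multivariate extremes.
\emph{Extremes}, 27, 2024. arXiv:2209.02039.

\bibitem[Embrechts et~al.(2009)]{ENW}
P.~Embrechts, J.~Ne\v{s}lehov\'a, and M.~V. W\"uthrich.
Additivity properties for Value-at-Risk under Archimedean dependence and
heavy-tailedness.
\emph{Insurance Math. Econom.}, 44:164--169, 2009.

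\bibitem[Gui et~al.(2025)]{Gui}
L.~Gui, T.~Mao, J.~Wang, and R.~Wang.
Validity and power of heavy-tailed combination tests under asymptotic
dependence.
arXiv:2508.05818, 2025.

\bibitem[Karp and Prilepkina(2012)]{KP}
D.~Karp and E.~Prilepkina.
Generalized Stieltjes functions and their exact order.
\emph{J. Class. Anal.}, 1:53--74, 2012.

\bibitem[Mainik and Embrechts(2013)]{ME}
G.~Mainik and P.~Embrechts.
Diversification in heavy-tailed portfolios: properties and pitfalls.
\emph{Ann. Actuar. Sci.}, 7:26--45, 2013.

\bibitem[Mainik and R\"uschendorf(2010)]{MR}
G.~Mainik and L.~R\"uschendorf.
Ordering of multivariate probability distributions with respect to extreme
portfolio losses.
arXiv:1010.5171, 2010. Journal version in \emph{Stat. Risk Model.}, 29, 2012.
Statement numbers refer to the preprint.

\bibitem[Mao and Hu(2015)]{MaoHu}
T.~Mao and T.~Hu.
Relations between the spectral measures and dependence of MEV distributions.
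\emph{Extremes}, 18:65--84, 2015.

\bibitem[Molchanov(2007)]{Molchanov}
I.~Molchanov.
Convex and star-shaped sets associated with stable distributions.
arXiv:0707.0221, 2007.

\bibitem[Resnick(2007)]{Resnick}
S.~I. Resnick.
\emph{Heavy-Tail Phenomena}. Springer, New York, 2007.

\bibitem[R\"uschendorf(1980)]{Rue}
L.~R\"uschendorf.
Inequalities for the expectation of $\Delta$-monotone functions.
\emph{Z. Wahrsch. Verw. Gebiete}, 54:341--349, 1980.

\bibitem[Tawn(1990)]{Tawn}
J.~A. Tawn.
Modelling multivariate extreme value distributions.
\emph{Biometrika}, 77:245--253, 1990.

\end{thebibliography}
\end{document}
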